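# A Fixed Penalty Parameter Suffices for Quasi-Variational Inequalities with Well-Posed Subproblems and Bounded Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The global convergence theory of the multiplier-penalty method for quasi-variational inequalities allows the penalty parameter to diverge. We consider problems with continuous data and a compact convex set of individual constraints. Their subproblems are assumed to be well-posed: every choice of multiplier estimates and positive penalty parameters, one per constraint, determines a unique new multiplier. We also assume a sufficiently large safeguard, and either the extended Mangasarian-Fromovitz condition (EMFCQ) or a nonempty bounded multiplier set. Then every fixed penalty parameter suffices. If the estimates are averaged at different rates, infinitely many iterates pass a simple residual test, and all their accumulation points are KKT points. No monotonicity is required.

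The proof rests on a result of independent interest: the basic projection method, with a different power of $1/k$ as the step size in each block, converges for every continuous $P$-function on a product of compact convex sets. We also show that, under EMFCQ, the subproblems can stay monotone for unbounded penalty parameters only if the problem reduces to a standard variational inequality.

**Key Words:** Quasi-variational inequalities; Multiplier-penalty method; Fixed penalty parameter; $P_0$-functions; Projection method; Multiple time scales.

## 1 Introduction

Consider mappings $F:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^{2n}\to\mathbb R^m$, a convex set $\mathbf K\subseteq\mathbb R^n$ that collects the individual constraints, and
$$K(x):=\{y\in\mathbf K\mid g(y,x)\le0\}.$$
A point $x\in K(x)$ solves the *quasi-variational inequality* (QVI) if
$$F(x)^T(y-x)\ge0\quad\forall y\in K(x).$$
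If $K(x)$ is a fixed set $D$, this is the variational inequality VI$(F,D)$, see [6].

The multiplier-penalty method of Pang and Fukushima [19] moves the constraints $g$ into the operator and solves a sequence of VIs over $\mathbf K$. Kanzow [13] refined it with two goals in mind: the penalty parameter should stay finite, and the subproblems should be monotone. His algorithm permits a finite penalty parameter but does not guarantee one. Monotonicity is therefore sought in [13] for arbitrarily large values of that parameter.

A finite penalty parameter is known to suffice in the monotone setting [20], and locally under an error bound [14]. The global theory for QVIs, including the Banach space theory in [15], relies on the option of letting it diverge. Other methods with monotone subproblems converge globally under smallness conditions on the motion of $K(x)$ [12, 17]. The interior-point method of Facchinei, Kanzow, and Sagratella [5] goes further by means of a $P_0$-matrix condition, but it needs derivatives.

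The situation is similar for VIs. Regularization and proximal methods for $P_0$-functions [4, 23] let the regularization of their subproblems vanish, which corresponds to an infinite penalty. Distributed methods for games, as in [21], use monotonicity or a form of diagonal dominance. We know of no earlier convergence theorem for the projection method that covers all continuous $P$-functions.

Our starting point is that the algorithm in [13] leaves the next multiplier estimate completely free. We use this freedom instead of increasing the penalty parameter. Throughout, the data are continuous and $\mathbf K$ is compact. The results are the following.

- If the subproblems are well-posed (Definition 2.5) and the safeguard bounds the multipliers, every fixed penalty parameter yields KKT points. Under EMFCQ, uniqueness is needed for one of the constraints only at the penalty value actually used (Theorem 4.3).
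- The projection method with step sizes $k^{-\theta_\nu}$ and distinct $\theta_\nu\in(0,1]$ converges for every continuous $P$-function on a product of compact convex sets. Two scalar blocks may share an exponent under an inwardness condition, but three may not (Theorem 3.2, Example 3.3).
- For bounded Lipschitz $P_0$-functions with a fixed number of blocks, a regularized version has polynomial complexity, independent of the dimension (Theorem 3.4).
- Under EMFCQ, monotone subproblems with unbounded penalty parameters occur only for QVIs that reduce to a VI (Theorem 5.1). With a small fixed parameter, a strongly monotone Lagrangian and Lipschitz constraints are enough (Proposition 5.2).

Separating adjustment speeds is an old idea. Fisher and Fuller [8] used it to stabilize linear iterations. Borkar [1] and Leslie and Collins [16] used it in stochastic approximation and learning, assuming stability of the faster levels. Our planar lemma follows the flux argument of Bendixson and Olech [18].

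Section 2 collects definitions and basic lemmas. Section 3 treats the projection method, and Section 4 the multiplier-penalty method. Section 5 discusses the subproblems, and Section 6 the limits of the results.

Notation: $\|\cdot\|$ is the Euclidean norm and $e:=(1,\dots,1)^T$. For a closed convex set $D$, we write $P_D$ for the projection and $N_D$ for the normal cone. Maxima, minima, and inequalities between vectors are taken componentwise.

## 2 Preliminaries

Put $h(x):=g(x,x)$ and $a_i(x):=\nabla_yg_i(x,x)$. Let $A(x)$ be the matrix with columns $a_i(x)$, and let $L(x,\lambda):=F(x)+A(x)\lambda$. The following assumption is in force throughout.

**Assumption 2.1** *The mappings $F$, $h$, and $A$ are continuous. The set $\mathbf K$ is nonempty, compact, and convex.*

**Definition 2.2** *A pair $(x,\lambda)$ is a* KKT point *if $x$ solves VI$(L(\cdot,\lambda),\mathbf K)$ and $\lambda\ge0$, $h(x)\le0$, $\lambda^Th(x)=0$.*

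If the functions $g_i(\cdot,x)$ are convex, then $x$ solves the QVI, because $F(x)^T(y-x)\ge-\lambda^T(g(y,x)-h(x))\ge0$ for $y\in K(x)$.

**Definition 2.3** *EMFCQ holds on $\mathbf K$ if, for all $x\in\mathbf K$ and $\lambda\ge0$,*
$$\big[-A(x)\lambda\in N_{\mathbf K}(x),\quad \lambda_i=0\text{ whenever }h_i(x)<0\big]\ \Longrightarrow\ \lambda=0 .$$

**Lemma 2.4** *Let EMFCQ hold on $\mathbf K$. Then there is a constant $R$ such that $\|\lambda\|_\infty\le R$ whenever $\lambda\ge0$, the point $x$ solves VI$(L(\cdot,\lambda),\mathbf K)$, and $\lambda_i=0$ for all $i$ with $h_i(x)<0$.*

**Proof:** Otherwise there are such pairs with $x^k\to\bar x$, $\|\lambda^k\|\to\infty$, and $\lambda^k/\|\lambda^k\|\to\bar\lambda$. Divide $-L(x^k,\lambda^k)\in N_{\mathbf K}(x^k)$ by $\|\lambda^k\|$. In the limit, $(\bar x,\bar\lambda)$ violates EMFCQ. □

For estimates $u\in\mathbb R^m$ and penalty parameters $r\in\mathbb R^m$, $r>0$, define
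$$\lambda_i(x;u,r):=\max\{0,u_i+r_ih_i(x)\},\qquad F_{u,r}(x):=L\big(x,\lambda(x;u,r)\big).$$
The *subproblem* SP$(u,r)$ is VI$(F_{u,r},\mathbf K)$. It is solvable since $\mathbf K$ is compact. The subproblems in [13] are those with $r=\rho e$.

**Definition 2.5** *The subproblems are* well-posed *if, for every $u\in\mathbb R^m$ and $r>0$, all solutions $x$ of SP$(u,r)$ give the same vector $\lambda(x;u,r)$. They are* almost well-posed *for $\rho>0$ if this holds for all $u$ and all $r>0$ with $r_m=\rho$.*

We next turn to VIs on products. Let $D=D_1\times\dots\times D_N$ with nonempty compact convex sets $D_\nu$, and let $H=(H_1,\dots,H_N)$ be continuous on $D$.

**Definition 2.6** *The mapping $H$ has property* $(P^j)$ *if, for all $u\ne u'$ in $D$ that agree in the blocks $\nu>j$, there is a block $\nu$ with $u_\nu\neq u'_\nu$ and*
$$(u_\nu-u'_\nu)^T\big(H_\nu(u)-H_\nu(u')\big)>0. \tag{1}$$
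*It has this property* with modulus $\varepsilon>0$ *if $\nu$ can be chosen so that the left-hand side is also at least $\varepsilon\|u_\nu-u'_\nu\|^2$.*

Property $(P^N)$ says that $H$ is a *$P$-function*. Replacing $>$ by $\ge$ in $(P^N)$ defines the *$P_0$-functions*. We say that $u\in D$ *solves block $\nu$* if $-H_\nu(u)\in N_{D_\nu}(u_\nu)$. If $u$ and $u'$ both solve block $\nu$, then the left-hand side of (1) is nonpositive.

**Lemma 2.7** *Let $H$ have property $(P^j)$.*

*(a) For each $u\in D$, exactly one point $\Xi_j(u)\in D$ agrees with $u$ in the blocks $\nu>j$ and solves the blocks $\nu\le j$. The mapping $\Xi_j$ is continuous, and $\Xi_0$ is the identity.*

*(b) Let $i<j$ and fix the blocks $\nu>j$. Then the reduced mapping*
$$\varphi(z):=\big(H_\nu(\Xi_i(u))\big)_{i<\nu\le j},\qquad z=(u_{i+1},\dots,u_j),$$
*is a $P$-function, with modulus $\varepsilon$ if $H$ has this modulus. The unique solution of its VI consists of the blocks $i+1,\dots,j$ of $\Xi_j(u)$.*

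*(c) If $H$ has modulus $\varepsilon$ and Lipschitz constant $\ell$, then $\Xi_j$ is Lipschitz continuous in $(u_{j+1},\dots,u_N)$ with constant $M:=(1+\ell/\varepsilon)^N$.*

**Proof:** (a) Existence follows from compactness and uniqueness from (1). The graph of $\Xi_j$ is closed, which gives continuity.

(b) The points $\Xi_i(u)$ and $\Xi_i(u')$ both solve the blocks $\nu\le i$. Hence the block provided by (1) satisfies $i<\nu\le j$. The second claim follows from (a).

(c) Let $v:=\Xi_j(u)$, $v':=\Xi_j(u')$, and $\Delta:=v-v'$. Let $S$ be a set of blocks that contains all $\nu>j$, and suppose that $\Delta$ does not vanish outside $S$. Let $v''$ equal $v$ on $S$ and $v'$ elsewhere. Then some $\nu\notin S$ has $\Delta_\nu\ne0$ and
$$\varepsilon\|\Delta_\nu\|^2\le\Delta_\nu^T\big(H_\nu(v)-H_\nu(v'')\big)\le\Delta_\nu^T\big(H_\nu(v')-H_\nu(v'')\big)\le\ell\,\|\Delta_\nu\|\,\|\Delta_S\| .$$
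The second inequality holds because $v$ and $v'$ solve block $\nu$. Adding $\nu$ to $S$ thus multiplies $\|\Delta_S\|$ by at most $1+\ell/\varepsilon$. Start with $S=\{j+1,\dots,N\}$ and repeat at most $j$ times. □

## 3 A Projection Method with Several Time Scales

Let $0<\theta_1\le\dots\le\theta_N\le1$. This section studies the iteration
$$u_\nu^{k+1}=P_{D_\nu}\Big(u_\nu^k-\alpha_{\nu,k}\big(H_\nu(u^k)+\xi_\nu^k\big)\Big),\qquad \alpha_{\nu,k}:=(k+1)^{-\theta_\nu}, \tag{2}$$
with errors $\xi^k\to0$. Section 3.1 prepares the case of two equal exponents, Section 3.2 proves convergence, and Section 3.3 gives a complexity bound.

### 3.1 A Planar Lemma

The field in the next lemma is only continuous, so trajectories need not be unique.

**Lemma 3.1** *Let $E\subset\mathbb R^2$ be a product of two compact intervals. Let $\varphi:E\to\mathbb R^2$ be continuous with at most one zero, and let $\varphi_i$ be strictly increasing in $z_i$ for $i=1,2$. Then every solution $z:\mathbb R\to E$ of $\dot z=-\varphi(z)$ is constant.*

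**Proof:** *Step 1: Flux.* For a rectifiable, positively oriented Jordan curve $\gamma\subset E$, put
$$\operatorname{flux}(\gamma):=\oint_\gamma\varphi_1\,dz_2-\varphi_2\,dz_1 .$$
Mollifications of $\varphi\circ P_E$ have nonnegative divergence. Green's theorem and a passage to the limit give
$$\operatorname{flux}(\gamma)\ge\operatorname{flux}(\partial S)>0 \tag{3}$$
for every axis-parallel square $S$ inside $\gamma$. The strict inequality follows from the strict monotonicity. Arcs of trajectories contribute nothing to the flux.

*Step 2: A uniform lower bound.* Let $\varphi(p)\ne0$. Choose orthonormal coordinates $(s,t)$ centred at $p$ and a square $Q=[-\delta,\delta]^2$ in these coordinates. For suitable choices, the velocity $-\varphi$ satisfies $\dot s\ge c>0$ and $|\dot t|\le\dot s/4$ on $Q\cap E$.

Call a Jordan curve $\gamma\subset E$ *admissible* if it consists of an arc of $z$ and a segment, where

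- the segment avoids $Q\cap\{s>0\}$, and
- the arc contains a piece that starts on $\{s=0,\ |t|\le\delta/8\}$ and runs within $Q$ to $s=\delta$.

This piece satisfies $|t|\le3\delta/8$. The curve $\gamma$ crosses $\Sigma:=Q\cap\{s=\delta/2\}$ only transversally and only in one direction. Its winding number takes just two values, so it crosses $\Sigma$ exactly once.

Every point of $\gamma$ in $T:=\{\delta/4\le s\le3\delta/4,\ |t|\le3\delta/4\}$ is joined to $\Sigma$ along $\gamma$ within $Q\cap\{s>0\}$. It therefore belongs to the piece above. Thus the two rectangles $T\cap\{\pm t\ge\delta/2\}$ miss $\gamma$ and lie on different sides of it. One of them is inside $\gamma$. By (3), the flux of admissible curves has a positive lower bound. Hence their closing segments cannot be arbitrarily short.

*Step 3: Conclusion.* Suppose that $z$ is not constant, and let $I$ be a maximal open interval on which $\varphi(z)\ne0$. The curve $z$ is locally injective on $I$. A self-intersection would give a shortest loop, which is a Jordan curve with zero flux, contrary to (3). So $z$ is injective on $I$. There are two cases.

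Case 1: At an infinite end of $I$, the curve has a cluster point $p$ with $\varphi(p)\neq0$. For every small $\eta>0$, it then crosses $\{s=0,\ |t|\le\eta\}$ infinitely often, at isolated times. The arc between two consecutive crossings and the segment joining them form an admissible curve.

Case 2: At both ends of $I$, the curve tends to the zero $z^*$ of $\varphi$. Take a point $p$ on the curve and a disc of radius $\eta$ around $z^*$ that misses $Q$. Follow $z$ from $p$ in both directions until it first meets the disc, and join the two endpoints by a chord. This is again an admissible curve.

In both cases the closing segment has length at most $2\eta$, which contradicts Step 2. □

### 3.2 Global Convergence

Call block $\nu$ *inward* if $D_\nu$ is an interval and $u_\nu-H_\nu(u)\in D_\nu$ for all $u\in D$. A point solves an inward block if and only if $H_\nu(u)=0$.

**Theorem 3.2** *Let $H$ be continuous, and let $\{u^k\}\subset D$ satisfy (2) for all large $k$. Assume that no three exponents coincide, and that blocks which share an exponent are inward.*

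*(a) If $H$ is a $P$-function, then $\{u^k\}$ converges to the unique solution of VI$(H,D)$.*

*(b) If $H$ has property $(P^{N-1})$, the set $D_N$ is an interval, and $\theta_N$ is not shared, then every accumulation point of $\{u^k\}$ solves VI$(H,D)$.*

**Proof:** Group the blocks into levels of equal exponent. Let $i+1,\dots,j$ be one level, and let $(P^j)$ hold. We show that
$$u^k-\Xi_i(u^k)\to0\quad\Longrightarrow\quad u^k-\Xi_j(u^k)\to0. \tag{4}$$
The premise is trivial for $i=0$, so (a) will follow by induction.

Let $u^{k_l}\to\bar u$. It suffices to prove $\bar u=\Xi_j(\bar u)$. Write $z^k$ and $\bar z$ for the variables of the level, and $\alpha_k$ for its step size. Let $\varphi$ be the reduced mapping of Lemma 2.7(b), with the blocks $\nu>j$ fixed as in $\bar u$, and let $\zeta$ solve its VI. Since $\bar u=\Xi_i(\bar u)$, we need only show $\bar z=\zeta$.

Put $t_k:=\alpha_0+\dots+\alpha_{k-1}$, so that $t_k\to\infty$. Interpolate the values $z^k$ linearly at the times $t_k-t_{k_l}$. These curves have a common Lipschitz constant. Along a subsequence, they converge locally uniformly to a curve $z$, defined on all of $\mathbb R$, with $z(0)=\bar z$.

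For $\nu>j$ we have $\alpha_{\nu,k}/\alpha_k\to0$. On each bounded time window, the blocks $\nu>j$ therefore converge uniformly to those of $\bar u$. Together with the premise of (4), this gives
$$\big(H_\nu(u^k)+\xi^k_\nu\big)_{i<\nu\le j}=\varphi(z^k)+o(1), \tag{5}$$
uniformly on the window as $l\to\infty$.

Case 1: The level has one block. Then $\varphi$ is strictly monotone, so $\psi(y):=\varphi(y)^T(y-\zeta)>0$ for $y\ne\zeta$. By (2) and (5),
$$\|z^{k+1}-\zeta\|^2\le\|z^k-\zeta\|^2-2\alpha_k\big(\psi(z^k)+o(1)\big).$$
Summing and passing to the limit yields
$$\|z(0)-\zeta\|^2+2\int_s^0\psi(z(t))\,dt\le\|z(s)-\zeta\|^2\qquad\forall s\le0 .$$
If $z(0)\ne\zeta$, then $z(s)$ stays away from $\zeta$ for $s\le0$. The integral then diverges as $s\to-\infty$, whereas the right-hand side is bounded. Hence $\bar z=\zeta$.

Case 2: The level has two inward blocks. Since $\alpha_k\le1$, the point $u_\nu^k-\alpha_kH_\nu(u^k)$ lies in $D_\nu$. The projection in (2) thus changes its argument by at most $\alpha_k\|\xi^k\|$. Hence (5) gives $\dot z=-\varphi(z)$. The $P$-function $\varphi$ satisfies the assumptions of Lemma 3.1. So $z$ is constant, $\varphi(\bar z)=0$, and $\bar z=\zeta$.

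This proves (4) and (a).

For (b), the induction gives $u^k-\Xi_{N-1}(u^k)\to0$. With $z^k:=u_N^k$ and $\varphi(u_N):=H_N(\Xi_{N-1}(u))$, we obtain
$$z^{k+1}=P_{D_N}\big(z^k-\alpha_{N,k}(\varphi(z^k)+o(1))\big).$$
Suppose that $c\in D_N$ does not solve VI$(\varphi,D_N)$. By symmetry, assume $\varphi(c)>0$ and $c>\min D_N$. Choose $\delta>0$ such that $c-2\delta>\min D_N$ and $\varphi\ge2\delta$ on $W:=[c-\delta,c+\delta]\cap D_N$.

For large $k$, all steps are shorter than $\delta/2$, and each step from $W$ moves to the left by at least $\delta\alpha_{N,k}$. An iterate in $W$ therefore leads to one below $c-\delta$, after which the sequence stays below $c-\delta/2$. So $c$ is not an accumulation point. □

In game-theoretic terms, Theorem 3.2(a) says that projected gradient play with distinct exponents converges whenever the pseudo-gradient is a continuous $P$-function. No constant of the problem needs to be known, and the order of the players is irrelevant. The restriction on equal exponents cannot be removed.

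**Example 3.3** Let $D=[-1,1]^3$, let $\Pi$ be the cyclic shift, and put $B:=\frac12I+\Pi$ and $H(u):=u-P_D(u-Bu)$. All three blocks are inward.

The principal minors of $B$ are $\frac12$, $\frac14$, and $\frac98$. Hence every $d\ne0$ has an index with $d_i(Bd)_i>0$. For $d=u-u'$, this index satisfies (1), so $H$ is a $P$-function.

On the plane $e^Tu=0$, the matrix $B$ acts as a quarter turn multiplied by $\sqrt3/2$. Take three equal exponents $\theta>\frac12$, no errors, and $u^0\neq0$ in this plane. As long as $\|u^k\|\le\frac12$,
$$\|u^{k+1}\|^2=\big(1+\tfrac34(k+1)^{-2\theta}\big)\|u^k\|^2 .$$
The product of these factors converges, so the formula holds for all $k$ if $u^0$ is small. Thus no subsequence approaches the unique solution $0$. ♢

### 3.3 A Dimension-Free Bound for $P_0$-Functions

The normalization in the next result can always be achieved by translation and scaling.

**Theorem 3.4** *Let $D$ contain $0$ and have diameter at most one. Let $G$ be a $P_0$-function on $D$ whose norm and Lipschitz constant are at most one. For $\varepsilon\in(0,\frac12]$, put*
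$$M:=(1+2/\varepsilon)^N,\qquad Q:=10M/\varepsilon,\qquad\eta:=Q^{-(N+1)} .$$
*Apply (2), without errors, to $H(u):=G(u)+\varepsilon u$ with the constant step sizes $\alpha_\nu:=\eta^\nu$. Then*
$$\|u^k-P_D(u^k-G(u^k))\|\le2\varepsilon$$
*for all $k\ge NT$, where $T:=\lceil2\ln(1/\eta)/(\varepsilon\eta^N)\rceil$. In particular, $\varepsilon^{-O(N^3)}$ steps suffice, whatever the dimensions of the blocks.*

**Proof:** The mapping $H$ is a $P$-function with modulus $\varepsilon$, and its norm and Lipschitz constant are at most $2$. Put $d_j(u):=\|u_j-\Xi_j(u)_j\|$ and $s_j:=d_1+\dots+d_j$. Since $\Xi_j=\Xi_{j-1}\circ\Xi_j$, Lemma 2.7(c) gives $\|\Xi_{j-1}(u)-\Xi_j(u)\|\le Md_j(u)$. Hence
$$\|u-\Xi_j(u)\|\le Ms_j(u).$$

The reduced mapping $\varphi(u_j)=H_j(\Xi_{j-1}(u))$ is strongly monotone with modulus $\varepsilon$ and Lipschitz continuous with constant $2M$. Since $4\alpha_jM^2\le\varepsilon$, a projection step for $\varphi$ is a contraction with factor $1-\alpha_j\varepsilon/2$. Moreover, $\|H_j(u)-\varphi(u_j)\|\le2Ms_{j-1}(u)$. The blocks $\nu>j$ together move by at most $2\eta\alpha_j$ per step. Therefore
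$$d_j(u^{k+1})\le(1-\alpha_j\varepsilon/2)\,d_j(u^k)+2M\alpha_j\big(s_{j-1}(u^k)+\eta\big).$$

Suppose that $s_{j-1}(u^k)\le Q^{j-1}\eta$ for $k\ge(j-1)T$, which is trivial for $j=1$. For $k\ge jT$, the recursion gives $d_j(u^k)\le\eta+(8M/\varepsilon)Q^{j-1}\eta$, and so $s_j(u^k)\le Q^j\eta$.

For $k\ge NT$, the iterate is thus within $MQ^N\eta=\varepsilon/10$ of the solution $u_\varepsilon$ of VI$(H,D)$. The residual in the statement is at most $\varepsilon$ at $u_\varepsilon$, and it has Lipschitz constant $3$. □

## 4 Algorithm and Convergence

### 4.1 Statement of Algorithm

The method below uses the subproblems of [13]. When progress is sufficient, it takes the usual safeguarded multiplier step. Otherwise it averages the multipliers, where [13] would increase $\rho$.

**Algorithm 4.1** (Multiplier-Penalty Method with a Fixed Penalty Parameter)

(S.0) Choose $\rho>0$, a vector $u^{\max}>0$, numbers $\tau,\varepsilon_0\in(0,1)$, tolerances $\delta_k\to0$, and $u^0\in U:=[0,u^{\max}]$. Choose exponents $0<\theta_1\le\dots\le\theta_m\le1$, no three of which coincide. Set $k:=0$.

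(S.1) Compute $x^{k+1}\in\mathbf K$ with
$$\big\|x^{k+1}-P_{\mathbf K}\big(x^{k+1}-F_{u^k,\rho e}(x^{k+1})\big)\big\|\le\delta_k .$$
Set $\lambda^{k+1}:=\max\{0,u^k+\rho h(x^{k+1})\}$ and $\bar\lambda^{k+1}:=\min\{\lambda^{k+1},u^{\max}\}$.

(S.2) If $\|\bar\lambda^{k+1}-u^k\|\le2\varepsilon_k\|u^{\max}\|$, call the iteration *successful*, and set $u^{k+1}:=\bar\lambda^{k+1}$ and $\varepsilon_{k+1}:=\tau\varepsilon_k$.

(S.3) Otherwise set $\varepsilon_{k+1}:=\varepsilon_k$ and
$$u_i^{k+1}:=u_i^k+(k+1)^{-\theta_i}\big((1-\varepsilon_k)\bar\lambda_i^{k+1}-u_i^k\big),\qquad i=1,\dots,m.$$

(S.4) Set $k\leftarrow k+1$ and go to (S.1).

A possible choice is $\theta_i=i/m$. All estimates $u^k$ lie in $U$. The number $\varepsilon_k$ does not enter the subproblems, so it does not affect their conditioning.

### 4.2 Convergence Properties

Suppose that the subproblems are almost well-posed for $\rho$. For $u\in U$, let $J(u)$ be the multiplier determined by SP$(u,\rho e)$, and put $\bar J(u):=\min\{J(u),u^{\max}\}$.

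**Lemma 4.2** *(a) The mapping $J$ is continuous, and $\lambda^{k+1}-J(u^k)\to0$.*

*(b) For all $u\ne u'$ in $U$ with $u_m=u'_m$, there is an index $i$ with*
$$u_i\ne u_i'\quad\text{and}\quad\frac{\bar J_i(u)-\bar J_i(u')}{u_i-u_i'}\le1. \tag{6}$$
*If the subproblems are well-posed, this holds for all $u\ne u'$ in $U$.*

**Proof:** (a) Let $v^l\to v$ in $U$, and let $y^l\in\mathbf K$ solve SP$(v^l,\rho e)$ with residual tending to zero. Every accumulation point of $\{y^l\}$ solves SP$(v,\rho e)$. Hence $\lambda(y^l;v^l,\rho e)\to J(v)$. Both claims follow by compactness.

(b) Truncation is nondecreasing and nonexpansive, so it suffices to prove (6) for $J$. Suppose that the quotient for $J$ exceeds one whenever $u_i\ne u_i'$. Let $x,x'$ solve the two subproblems, with multipliers $\lambda,\lambda'$. Then $\lambda\neq\lambda'$.

If $u_i>u_i'$, then $\lambda_i>0$, and so
$$u_i-u_i'<\lambda_i-\lambda_i'\le u_i-u_i'+\rho\big(h_i(x)-h_i(x')\big).$$
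Thus $h_i(x)>h_i(x')$. The case $u_i<u_i'$ is symmetric. Whenever $u_i\ne u_i'$, we may therefore define
$$r_i:=\frac{\lambda_i-\lambda_i'}{h_i(x)-h_i(x')}>0,\qquad\tilde u_i:=\lambda_i-r_ih_i(x).$$
For the remaining indices, put $r_i:=\rho$ and $\tilde u_i:=u_i$.

Then $\lambda(x;\tilde u,r)=\lambda$ and $\lambda(x';\tilde u,r)=\lambda'$. So $x$ and $x'$ both solve SP$(\tilde u,r)$, with different multipliers. Since $r_m=\rho$ if $u_m=u'_m$, this contradicts Definition 2.5. □

We can now state the main result.

**Theorem 4.3** *Let Assumption 2.1 hold, and let $\rho>0$ be arbitrary. Suppose that the subproblems are well-posed, or that they are almost well-posed for $\rho$ and $\theta_m$ is not shared. Then Algorithm 4.1 has infinitely many successful iterations.*

*Moreover, the sequence $\{(x^{k+1},\lambda^{k+1})\}$ is bounded. Every accumulation point along the successful iterations is a KKT point, provided that one of the following conditions holds:*

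*(a) EMFCQ holds on $\mathbf K$, and $u^{\max}\ge Re$ with $R$ from Lemma 2.4.*

*(b) The subproblems are well-posed, a KKT point exists, and every KKT multiplier satisfies $\lambda<u^{\max}$.*

**Proof:** Suppose that only finitely many iterations are successful. Then $\varepsilon_k=\varepsilon$ for all large $k$. On $U$, regarded as a product of $m$ intervals, define
$$H(u):=u-(1-\varepsilon)\bar J(u). \tag{7}$$
All blocks are inward. By Lemma 4.2(b), $H$ has property $(P^m)$ or $(P^{m-1})$, respectively, with modulus $\varepsilon$.

By Lemma 4.2(a), step (S.3) is iteration (2) with errors tending to zero. The projection is inactive, since the update already lies in $U$. Theorem 3.2 gives $H(u^k)\to0$. Hence
$$\limsup_{k\to\infty}\|\bar\lambda^{k+1}-u^k\|\le\varepsilon\|u^{\max}\|,$$
and the test in (S.2) is passed again. This is a contradiction, so $\varepsilon_k\to0$.

Boundedness follows from the compactness of $\mathbf K$ and $U$. Let $(x^*,\lambda^*)$ be an accumulation point along the successful iterations. The corresponding estimates converge to $u^*:=\min\{\lambda^*,u^{\max}\}$. The point $x^*$ solves VI$(L(\cdot,\lambda^*),\mathbf K)$, and
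$$\lambda^*=\max\{0,u^*+\rho h(x^*)\}=J(u^*). \tag{8}$$
If $\lambda^*=u^*$, then (8) is the complementarity condition, and $(x^*,\lambda^*)$ is a KKT point. It remains to prove this equality.

(a) If $\lambda_i^*>0$, then $\rho h_i(x^*)=\lambda_i^*-u_i^*\ge0$. Lemma 2.4 gives $\lambda^*\le u^{\max}$, so $\lambda^*=u^*$.

(b) We use the following result of Gowda and Sznajder [10]. If $\Phi:\mathbb R^m\to\mathbb R^m$ is a locally uniform limit of continuous injective mappings and $\Phi^{-1}(0)$ is nonempty and compact, then $\Phi^{-1}(0)$ is connected.

Let $\Phi(u):=u-\bar J(P_Uu)$. The projection $P_U$ is nondecreasing and nonexpansive in each component, so (6) shows that $\Phi$ is a $P_0$-function. Thus $u\mapsto\Phi(u)+tu$ is injective for all $t>0$. It follows that $Z:=\{u\in U\mid u=\bar J(u)\}$ is connected.

The set of KKT multipliers equals $\{u\in U\mid u=J(u)\}$, which is closed. It also equals $\{u\in Z\mid u<u^{\max}\}$, which is open in $Z$. Since it is nonempty, it is all of $Z$. As $u^*\in Z$, we obtain $\lambda^*=J(u^*)=u^*$. □

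### 4.3 The Number of Subproblems

If a Lipschitz constant of $J$ is available, the averaging can be replaced by nested bisection. This technique is known for nonexpansive and contracting mappings [7, 22].

**Theorem 4.4** *Let the subproblems be almost well-posed for $\rho$, and let $J$ have a known Lipschitz constant. For $\varepsilon\in(0,\frac12]$, a point $u\in U$ with $\|u-\bar J(u)\|\le\varepsilon(1+\|u^{\max}\|)$ can be found by solving $O(\log^m(1/\varepsilon))$ subproblems exactly, all with penalty parameter $\rho$. The implied constant depends on $m$, on $u^{\max}$, and on the Lipschitz constant.*

**Proof:** Let $\ell\ge1$ be a Lipschitz constant of the mapping (7) that is independent of $\varepsilon$. Put
$$M:=(1+\ell/\varepsilon)^m,\qquad Q:=3\ell M/\varepsilon,\qquad\eta_j:=\varepsilon Q^{j-m}.$$
For $j<m$, we construct a procedure that fixes the components with index greater than $j$ and computes $\Xi_j$ to accuracy $\eta_j$. This is trivial for $j=0$.

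Let $1\le j\le m$, and put $\varphi(u_j):=H_j(\Xi_{j-1}(u))$. This function has Lipschitz constant $\ell M$, and $\varphi(0)\le0\le\varphi(u_j^{\max})$. One call of procedure $j-1$ and one subproblem evaluate $\varphi$ with error at most $\ell\eta_{j-1}$.

Bisect according to the computed signs until the interval has length at most $\eta_{j-1}/M$. Throughout, $\varphi\le\ell\eta_{j-1}$ at the left endpoint and $\varphi\ge-\ell\eta_{j-1}$ at the right endpoint. Hence $|\varphi|\le2\ell\eta_{j-1}$ on the final interval. Return the output $v$ of procedure $j-1$ at a point of this interval.

If $j<m$, then $\varphi$ is strongly monotone with modulus $\varepsilon$. The error of $v$ is therefore at most $(1+2\ell M/\varepsilon)\eta_{j-1}\le\eta_j$. If $j=m$, then $\|H(v)\|\le3\ell\eta_{m-1}\le\varepsilon$, which gives the claimed residual. Each procedure calls its predecessor $O(\log(1/\varepsilon))$ times. □

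For comparison, approximate fixed points of general Lipschitz self-maps of a box require order $\varepsilon^{-(m-1)}$ evaluations in the worst case, for fixed $m\ge2$ [2].

## 5 Solution of VI-Subproblems

This section explains why a fixed penalty parameter matters if the subproblems are to be monotone.

### 5.1 Unbounded Penalty Parameters

Let $X:=\{x\in\mathbf K\mid h(x)\le0\}$. Statement (a) below is the kind of reduction to a VI known from Harker [11]. Here it is forced by the monotonicity of the subproblems for a single operator.

**Theorem 5.1** *Let EMFCQ hold on $\mathbf K$. Suppose that the mappings $F_k:=F_{u^k,\rho_ke}$ are monotone on $\mathbf K$ for some bounded sequence $\{u^k\}$ and some $\rho_k\to\infty$.*

*(a) The set $X$ is nonempty and convex. For every operator $\tilde F$, each solution of VI$(\tilde F,X)$ is, with a suitable multiplier, a KKT point of the QVI with operator $\tilde F$.*

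*(b) If $\{x\in\mathbf K\mid h(x)<0\}$ is dense in $X$, then every accumulation point of solutions $x^k$ of VI$(F_k,\mathbf K)$ solves VI$(F,X)$.*

**Proof:** (a) The mapping $G(x):=A(x)\max\{0,h(x)\}$ is the uniform limit of $F_k/\rho_k$ on $\mathbf K$, hence monotone. It vanishes on $X$, and by EMFCQ the solution set of VI$(G,\mathbf K)$ is exactly $X$. So $X$ is nonempty and convex.

Let $\bar x$ solve VI$(\tilde F,X)$, and put $z:=\bar x-\tilde F(\bar x)$, so that $P_X(z)=\bar x$. For $t>0$, let $y^t$ solve the VI on $\mathbf K$ with operator $y\mapsto y-z+tG(y)$. Monotonicity gives
$$(y^t-z)^T(y-y^t)\ge t\,G(y^t)^T(y^t-y)\ge0\qquad\forall y\in X. \tag{9}$$

By Lemma 2.4, applied to the operator $y\mapsto y-z$, the multipliers $t\max\{0,h(y^t)\}$ are bounded. An accumulation point $(y^*,\lambda^*)$ for $t\to\infty$ is therefore a KKT point for this operator. In particular $y^*\in X$, and (9) gives $y^*=P_X(z)=\bar x$. Since $\bar x-z=\tilde F(\bar x)$, the claim follows.

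(b) An accumulation point $x^*$ solves VI$(G,\mathbf K)$, so $x^*\in X$. Let $y\in\mathbf K$ with $h(y)<0$. Then $F_k(y)=F(y)$ for large $k$, and monotonicity yields $F(y)^T(y-x^k)\ge0$. By density, $F(y)^T(y-x^*)\ge0$ for all $y\in X$. Letting $y$ tend to $x^*$ along segments in $X$ completes the proof. □

### 5.2 A Small Fixed Penalty Parameter

No such obstruction arises when $\rho$ is fixed.

**Proposition 5.2** *Let $L(\cdot,\lambda)$ be strongly monotone on $\mathbf K$ with modulus $\mu$ for all $\lambda\ge0$, and let $x(\lambda)$ solve VI$(L(\cdot,\lambda),\mathbf K)$.*

*(a) Suppose that $\|A(x)\|\le c_A$ on $\mathbf K$, that $h$ has Lipschitz constant $c_h$ there, and that $\rho c_Ac_h<\mu$. Then every $F_{u,\rho e}$ is strongly monotone with modulus $\mu-\rho c_Ac_h$, and $J$ is Lipschitz continuous. If $m=1$, the subproblems are almost well-posed for $\rho$.*

*(b) If $\lambda\mapsto-h(x(\lambda))$ is a $P_0$-function on $\mathbb R^m_+$ with scalar blocks, then the subproblems are well-posed.*

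**Proof:** (a) With $\lambda:=\lambda(x;u,\rho e)$ and $\lambda':=\lambda(x';u,\rho e)$, we have
$$F_{u,\rho e}(x)-F_{u,\rho e}(x')=L(x,\lambda)-L(x',\lambda)+A(x')(\lambda-\lambda')$$
and $\|\lambda-\lambda'\|\le\rho c_h\|x-x'\|$. This gives the modulus. Since $F_{u,\rho e}(x)$ is Lipschitz continuous in $u$ with constant $c_A$, the solution and $J$ are Lipschitz continuous in $u$ as well. For $m=1$, almost well-posedness concerns only $r=\rho$.

(b) Let $x,x'$ solve SP$(u,r)$ with multipliers $\lambda\ne\lambda'$. Then $x=x(\lambda)$ and $x'=x(\lambda')$. Moreover, $(\lambda_i-\lambda_i')(h_i(x)-h_i(x'))>0$ whenever $\lambda_i\ne\lambda_i'$. This contradicts the $P_0$-property. □

In Theorem 4.3(b), compactness of $\mathbf K$ was used only to ensure that the subproblems SP$(u,\rho e)$, $u\in U$, are solvable and have bounded inexact solutions. Under the assumptions of Proposition 5.2(a), that part of the theorem therefore also holds for $\mathbf K=\mathbb R^n$.

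For smooth data and $\mathbf K=\mathbb R^n$, the mapping in Proposition 5.2(b) has the Jacobian
$$h'(x)\,L_x'(x,\lambda)^{-1}A(x),\qquad x=x(\lambda).$$
If these are $P_0$-matrices, then the mapping is a $P_0$-function. This follows from the theorem of Gale and Nikaido [9], applied after adding a small multiple of the identity. The condition on these matrices is the one used in [5]. So, under the assumptions of Proposition 5.2(a) and with a nonempty bounded multiplier set, that class can be solved through strongly monotone subproblems.

### 5.3 Two Examples

**Example 5.3** (A moving ball) Let $S:=\operatorname{diag}(1,\frac12)$ and $g(y,x):=\frac12\big(\|y-(I-S)x\|^2-1\big)$. Let $\mathbf K\subset\mathbb R^2$ be the ball of radius $3$ around the origin. Then $A(x)=Sx$, and EMFCQ holds on $\mathbf K$.

At a boundary point of $X$ with two nonzero components, the normal $S^2x$ is not parallel to $Sx$. So the conclusion of Theorem 5.1(a) fails. Hence there is no $F$ for which the subproblems stay monotone as $\rho_k\to\infty$. In particular, Theorem 4.8 of the preprint [13] does not hold as stated. Its proof treats a matrix that is similar to a positive semidefinite matrix as positive semidefinite.

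For strongly monotone $F$, however, Proposition 5.2(a) and Theorem 4.3(a) apply. With small $\rho$ and large $u^{\max}$, Algorithm 4.1 solves this QVI through strongly monotone subproblems. ♢

The second example shows that the classical multiplier update cannot replace the averaging.

**Example 5.4** Let $n=m=5$, $\mathbf K=[-2,2]^5$, $F(x)=x-e$, and $g_i(y,x)=y_i-x_i+x_{i-1}$, with cyclic indices. Then $x(\lambda)=P_{\mathbf K}(e-\lambda)$, and the unique KKT point is $(0,e)$.

Suppose that a pair $\lambda\ne\lambda'$ violates the $P_0$-property in Proposition 5.2(b). Then each nonzero component of $\lambda-\lambda'$ is preceded by one of the opposite sign. This is impossible on a cycle of odd length. Thus Theorem 4.3(b) applies for $u^{\max}>e$ and every $\rho>0$. For $\rho<1$, all subproblems are strongly monotone.

Near $u=e$, the classical update $u^{k+1}=\bar J(u^k)$ reads $u^{k+1}-e=(I+\rho\Pi)^{-1}(u^k-e)$, where $\Pi$ is the cyclic shift. It is unstable for $\rho<2\cos(\pi/5)\approx1.618$. Monotonicity of $F_{e,\rho e}$ requires $\rho\le1/\cos(\pi/5)\approx1.236$. So the classical update is unstable for every $\rho$ that makes this subproblem monotone. ♢

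## 6 Final Remarks

For well-posed subproblems and bounded multipliers, averaging the multipliers at different rates removes the need to increase the penalty parameter. This makes monotone subproblems available for QVIs that do not reduce to VIs.

The results have limits. The complexity bounds deteriorate quickly with the number of blocks or constraints, and no bound polynomial in $m$ is claimed. Theorem 4.3 gives no rate, and we have not tested the method numerically.

Two questions remain open. a) Which groups of multipliers can share a time scale under additional structure? b) For well-posed subproblems and Lipschitz continuous $J$, is a number of subproblems that is polynomial in $m$, in the Lipschitz constant, and in $1/\varepsilon$ sufficient? Results on regularization for $P_0$-functions [4] and on complementarity with $P$-matrices [3] may be useful for the second question.
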